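\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{How Many Unlabeled Examples Replace $N$ Labeled Ones?\\
Instance-Optimal Adversarial Robustness from One Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

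\begin{document}
\maketitle

\begin{abstract}
In the Gaussian model of adversarially robust classification, one label and $O(\epsilon^2\sqrt d)$ unlabeled examples are known to give $1\%$ robust error. This matches the worst-case guarantee of one supervised algorithm up to a constant factor. We prove a comparison that holds for every mean vector, against all supervised learners, with an additive overhead. Our benchmark receives $N$ labeled examples, knows the mean up to the order and signs of its coordinates, and may output any classifier. In the standard parameter regime, a single efficient algorithm comes within $\delta$ of its robust error using one label and $N+O(\delta^{-2}\log d)$ unlabeled examples. This holds at every error level, for all $\ell_p$ adversaries, and more generally for all symmetric convex adversaries. For the last class the overhead is optimal. We also treat all signal-to-noise ratios above a constant. For $\ell_\infty$ adversaries we express the optimal error of each instance as a one-dimensional integral, from which explicit sample complexities follow.
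\end{abstract}

\section{Introduction}

A classifier that resists adversarial perturbations can be much harder to learn than one that is merely accurate. Schmidt et al.~\cite{schmidt} showed this for a mixture of two Gaussians in $\RR^d$ with means $\pm\theta^*$, where $\|\theta^*\|_2=\sqrt d$ and the noise level is of order $d^{1/4}$. One labeled example gives small standard error. For robustness in an $\ell_\infty$ ball of radius $\epsilon$, order $\epsilon^2\sqrt d$ examples are sufficient and order $\epsilon^2\sqrt d/\log d$ can be necessary. Uesato et al.~\cite{uesato} then proved that almost none of these examples need labels. Their estimator, Unsupervised Adversarial Training with Fixed Targets (UAT-FT), reaches $1\%$ robust error from one label and $256\,\epsilon^2\sqrt d$ unlabeled examples.

That theorem compares two worst-case upper bounds, and so it leaves much room for labels to matter. Robust learning is sensitive to the shape of $\theta^*$. Some vectors of norm $\sqrt d$ need polynomially many labeled examples and others only $O(\log d)$. A supervised learner designed for the shape at hand could therefore be far better than a semi-supervised learner, even one with an exactly optimal worst case.

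We show that one semi-supervised algorithm keeps up with all such learners at once. It uses most of its data only to rank the coordinates of $\theta^*$ and guess their signs. It then runs adversarial training, on $O(\log d)$ fresh pseudo-labeled examples, over the weight vectors that respect this ranking. The main work is to prove that the restriction loses almost nothing, even against nonlinear classifiers.

\paragraph{Contributions.}
\textbf{(i)} Theorem~\ref{thm:main} shows that, for every mean and every symmetric adversary, $N$ labeled examples can be replaced by one label and $N$ unlabeled examples plus an explicit overhead. In the regime of~\cite{uesato} the overhead is $O(\log d)$.
\textbf{(ii)} Theorem~\ref{thm:formula} gives a formula for the optimal $\ell_\infty$-robust error of each instance. In Section~\ref{sec:conseq} we use it to improve the bound of~\cite{uesato} by a factor $\log d$ for all means, and to find the exact threshold of each mean with bounded coordinates.
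\textbf{(iii)} Theorem~\ref{thm:nec} shows that the two main terms of the overhead are necessary.

\section{Related Work}

\paragraph{Robust learning in the Gaussian model.}
Bhagoji, Cullina and Mittal~\cite{bhagoji} found the optimal robust classifier for a known mean, and the optimal learning rule for a Gaussian prior on the mean. In both cases the class distributions seen by the learner are Gaussian, and the adversary can simply translate them. Our priors are uniform on signed permutations of a vector, and we replace their translation by an adaptive drift. Dan, Wei and Ravikumar~\cite{dan} obtained minimax rates, proportional to $d/N$, for the excess risk over the classifier that knows the model. Our main interest is $N\ll d$, where that classifier is usually out of reach.

\paragraph{Unlabeled data for robustness.}
The closest results are Theorem~1 of~\cite{uesato} and the concurrent theorem of Carmon et al.~\cite{carmon}. The latter allows larger noise $\sigma$, and uses $\sigma^4/d$ labels and $288\,\epsilon^2\sigma^2$ unlabeled examples. Zhai et al.~\cite{zhai} use one label and order $d$ unlabeled examples. Like them, we start from a principal component. Attias, Hanneke and Mansour~\cite{attias} study label complexity in the distribution-free setting. All of these are worst-case guarantees. Without an adversary, Lelarge and Miolane~\cite{lelarge} computed the limiting semi-supervised Bayes risk for a rotation-invariant prior.

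\paragraph{Compound decisions and instance optimality.}
Competing with an oracle that knows the parameter up to a permutation is the idea of compound decision theory~\cite{robbins,greenshteinritov,jiangzhang} and of instance-optimal distribution learning~\cite{orlitsky,valiant}. Empirical Bayes classifiers for the standard error appear in~\cite{greenshteinpark,dicker}. We borrow two devices from this literature: imposing monotonicity on a shrinkage rule~\cite{houwelingen}, and learning the rule by regressing one replicate on another~\cite{aurora}. We know of no earlier instance-optimal guarantee for robust classification in this model, even with full supervision.

\section{Isotonic Unsupervised Adversarial Training}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\varphi,\Phi$ for the standard normal density and distribution function. Throughout, $d\ge2$. Let $\cG$ be the group of signed permutations of the coordinates. A \emph{symmetric adversary} is a nonempty compact convex set $B\subset\RR^d$ that is invariant under $\cG$, such as an $\ell_p$ ball with $1\le p\le\infty$. Its support function is $h(w)=\max_{b\in B}\ip{w,b}$. The linear classifier with weights $w$ is $f_w(x)=\sgn\ip{w,x}$, where $\sgn 0=1$.

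For $z\in\RR^d$, let $P_z\in\cG$ send $z$ to the list of its absolute values in decreasing order, with ties broken by index. Define
\[
\cK_0=\{a\in\RR^d:a_1\ge\dots\ge a_d\ge0\},\qquad
\cW(z)=\{w:\ P_zw\in\cK_0,\ \|w\|\le1\}.
\]
Thus $\cW(z)$ consists of the vectors in the unit ball whose signs and ranking agree with those of $z$.

\paragraph{Robust error.}
For a distribution on pairs $(x,y)$, the robust error of a classifier $f$ is the probability that $f(x+b)\ne y$ for some $b\in B$.

\subsection{The algorithm}

\paragraph{Motivation.}
UAT-FT takes a pseudo-labeled sample mean as its weight vector. Under attack it is better to reweight the coordinates of this mean, but the right weights depend on $\theta^*$ and $B$. Symmetry suggests that they should at least preserve signs and ranking. The cone $\cK_0$ has statistical dimension about $\frac12\log d$, so the best such weights can be learned from very few examples.

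\begin{definition}[Isotonic UAT]\label{def:alg}
The input is one labeled example $(x_0,y_0)$, a set of $m$ unlabeled examples, and an integer $1\le k<m/2$. Split the unlabeled examples into batches $I_1,I_2,I_3$ of sizes $m-2k$, $k$ and $k$.
\begin{enumerate}
\item \emph{Ranking.} Let $v$ be a unit top eigenvector of $\sum_{i\in I_1}x_ix_i^\top$, with $y_0\ip{v,x_0}\ge0$.
\item \emph{Standard training.} Let $u=\frac1k\sum_{i\in I_2}f_v(x_i)x_i$ and $v'\in\argmax_{w\in\cW(v)}\ip{w,u}$.
\item \emph{Adversarial training.} Let $u'=\frac1k\sum_{i\in I_3}f_{v'}(x_i)x_i$ and $\hat w\in\argmax_{w\in\cW(v)}\{\ip{w,u'}-h(w)\}$.
\end{enumerate}
Both objectives are positively homogeneous, and we choose maximizers of norm $0$ or $1$. The output is $f_{\hat w}$.
\end{definition}

The algorithm needs neither the noise level nor any information about $\theta^*$. Steps 2 and 3 are convex programs. For the $\ell_\infty$ ball of radius $\epsilon$, Step 3 fits a decreasing isotonic regression to $P_vu'$, subtracts $\epsilon$, takes positive parts, normalizes, and applies $P_v^{-1}$.

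\subsection{Theoretical model and guarantees}

\begin{definition}[Gaussian model~\cite{schmidt}]
In the $(\theta,\sigma)$-Gaussian model, $y$ is a uniform sign and $x\mid y\sim\cN(y\theta,\sigma^2I_d)$. We write $\loss_\theta(f)$ for the robust error of $f$ in this model.
\end{definition}

No algorithm can compete with a learner that is told $\theta^*$. Our benchmark is told everything except the order and signs of its coordinates.

\begin{definition}[Supervised oracle]
Let
\[
\Opt_N(\theta^*)=\inf_A\ \frac1{|\cG|}\sum_{P\in\cG}\EE\,\loss_{P\theta^*}\big(A(S_{N,P})\big),
\]
where $S_{N,P}$ consists of $N$ independent labeled examples from the $(P\theta^*,\sigma)$-Gaussian model. The infimum is over all measurable, possibly randomized, learners. They may depend on $\theta^*,\sigma,B$ and may output nonlinear classifiers.
\end{definition}

Every learner that is equivariant under $\cG$ has expected error at least $\Opt_N(\theta^*)$ at $\theta^*$. Moreover, $\Opt_N(\theta^*)$ is at most the minimax error, over all learners, on any $\cG$-invariant class that contains $\theta^*$. Spheres, $\ell_q$ balls and sets of sparse vectors are such classes.

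\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Consider any $(\theta^*,\sigma)$-Gaussian model and any symmetric adversary, and put $s=\|\theta^*\|^2/\sigma^2$. Let $N\ge1$ and $0<\delta\le\frac12$. Suppose that $s\ge C\log(1/\delta)$, that $k\ge C\delta^{-2}\log d$, and that
\begin{equation}\label{eq:m}
m\ \ge\ N+6k+C\Big(\frac{d}{s^2}\log\frac1\delta+\frac Ns\Big).
\end{equation}
Then Isotonic UAT, with one label and $m$ unlabeled examples, satisfies
\[
\EE\big(\loss_{\theta^*}(f_{\hat w})-\Opt_N(\theta^*)\big)_+\le\delta .
\]
\end{thm}

The proof is in Appendix~\ref{app:main}. The setting of~\cite{uesato} is $\|\theta^*\|=\sqrt d$ and $\sigma\le d^{1/4}/32$, so that $s\ge1024\sqrt d$. Take $k=\lceil C\delta^{-2}\log d\rceil$ and any $N=O(\sqrt d\log d)$, a range that includes the sample sizes considered there. Then \eqref{eq:m} is satisfied with
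\[
m=N+O(\delta^{-2}\log d).
\]
So the constant factor of~\cite{uesato} becomes an additive logarithm, and the supervised sample mean is replaced by the best learner for the instance. In particular, the same algorithm is nearly minimax on all $\cG$-invariant subsets of the sphere simultaneously.

For $\ell_\infty$ adversaries we can compute the benchmark. Let $\vartheta$ be a uniformly chosen coordinate of $\theta^*$ multiplied by an independent uniform sign, and let $Z\sim\cN(0,1)$ be independent of $\vartheta$. For $t>0$, define $\Gamma_t\ge0$ by
\begin{equation}\label{eq:gamma}
\Gamma_t^2=\frac d{\sigma^2}\,\EE\Big(\big|\EE[\vartheta\mid \sqrt t\,\vartheta/\sigma+Z]\big|-\epsilon\Big)_+^2 .
\end{equation}

\begin{thm}\label{thm:formula}
Let $B=[-\epsilon,\epsilon]^d$. For a universal constant $C$ and all $\theta^*$, $\sigma>0$, $\epsilon\ge0$ and $N\ge1$,
\[
\Opt_N(\theta^*)\ \ge\ \Phi(-\Gamma_{N+1})-C\,\frac{\log d}{\sqrt N}.
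\]
Conversely, under the hypotheses of Theorem~\ref{thm:main}, $\ \EE\big(\loss_{\theta^*}(f_{\hat w})-\Phi(-\Gamma_{N+1})\big)_+\le\delta$.
\end{thm}

The proof is in Appendix~\ref{app:formula}. No boundedness or sparsity of $\theta^*$ is assumed. Once $N$ is large compared with $\log^2d$ and with the overhead in \eqref{eq:m}, the same function describes the optimal learning curve with all labels and with one label.

\section{Consequences}\label{sec:conseq}

We first evaluate \eqref{eq:gamma} in the normalization $\|\theta^*\|=\sqrt d$, and then ask whether the overhead can be reduced. The proofs are in Appendices~\ref{app:cor} and~\ref{app:nec}.

\subsection{Explicit sample complexities}

\begin{corollary}\label{cor:all}
There is a universal constant $C$ such that the following holds. Let $\|\theta^*\|=\sqrt d$ and $B=[-\epsilon,\epsilon]^d$, with $0<\epsilon\le\frac12$ and $\epsilon^2d/\sigma^2\ge C$. For a suitable $k=O(\log d)$, Isotonic UAT has robust error at most $1\%$ with probability at least $0.99$ whenever
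\[
m\ \ge\ C\Big(\frac{\epsilon^2\sigma^2}{\log(\epsilon^2d/\sigma^2)}+\log d\Big).
\]
\end{corollary}

\paragraph{Comparison to earlier bounds.}
For fixed $\epsilon$ and $\sigma\le d^{1/4}/32$, this is $O(\epsilon^2\sqrt d/\log d)$, the order of the supervised lower bound of~\cite{schmidt}. For larger $\sigma$ it uses one label where~\cite{carmon} uses $\sigma^4/d$. The theorem of~\cite{uesato} keeps two advantages. Its failure probability is exponentially small, and its sample size is smaller for tiny radii with $\epsilon^2\sqrt d\ll\log d$.

\begin{corollary}\label{cor:each}
Fix $\epsilon\in(0,1)$, $\alpha\in(0,\frac12)$, $c>0$ and $M\ge1$. Let $d\to\infty$ with $B=[-\epsilon,\epsilon]^d$, $\sigma=cd^\alpha$, $\|\theta^*\|=\sqrt d$ and $\|\theta^*\|_\infty\le M$. Let $a>0$ be the unique solution of
\[
\sum_j\theta_j^*\sinh(a\theta_j^*)=\epsilon\sum_j\cosh(a\theta_j^*),
\qquad\text{and put}\qquad
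N^*=\frac{a^2\sigma^2}{2\log(d/\sigma^2)} .
\]
Fix $\gamma\in(0,1)$. With $\lceil(1+\gamma)N^*\rceil$ unlabeled examples and a suitable $k=O(\log^3d)$, the expected robust error of Isotonic UAT tends to $0$. With $N=\lfloor(1-\gamma)N^*\rfloor$ labeled examples, $\Opt_N(\theta^*)\to\frac12$.
\end{corollary}

\paragraph{Comparison between instances.}
Suppose that a fraction $p$ of the coordinates are nonzero and equal in size. Then $a\to0$ as $p\to0$, so the gain over the worst case is unbounded. It is polynomial for sparser means. For example, let $\sigma=d^{1/4}/32$ and $\epsilon\le\frac12$, and let $\theta^*$ have $\sqrt d$ nonzero coordinates of size $d^{1/4}$. Rounding the mean of $\lceil\log d\rceil$ signed examples $y_ix_i$ recovers $\theta^*$ with probability tending to one. Theorem~\ref{thm:main} then shows that $O(\log d)$ unlabeled examples suffice for $1\%$ expected error, although the algorithm is not told about the sparsity.

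\subsection{Necessity of the overhead}

\begin{thm}\label{thm:nec}
\textup{(a)} There is a universal $c>0$ with the following property. For all $d\ge1/c$, $0<\delta\le c$ and $s_0>0$, there are a symmetric adversary and a finite set of means, each with $s\ge s_0$, such that every learner with at most $c\delta^{-2}\log d$ \emph{labeled} examples has expected robust error greater than $\Opt_1(\theta^*)+\delta$ at one of these means.

\textup{(b)} Let $B=\{0\}$ and $\theta^*=(1,\dots,1)$. Suppose that $s\to\infty$ and $s^2/d\to0$, and put $N=\lfloor d/(5s^2)\rfloor$. Then $\limsup\Opt_N(\theta^*)<\frac13$. However, every learner with one label and $2N$ unlabeled examples has error $\frac12-o(1)$ on average over the means $P\theta^*$, $P\in\cG$.
\end{thm}

Thus neither $\delta^{-2}\log d$ nor $d/s^2$ can be replaced in \eqref{eq:m} by a quantity of smaller order. The remaining term $N/s$ is at most $d/s^2$ whenever $N\le d/s$, which means $N\le\sigma^2$ in the normalization above. We do not claim that this term is optimal for larger $N$. The adversary in part (a) is built for the purpose, and the $\ell_\infty$ ball may allow a smaller overhead.

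\section{Conclusion}

In the Gaussian model, unlabeled examples can replace labeled ones almost one for one. This holds separately for each mean vector, and against a supervised learner tailored to that vector. The reason is that an optimal learner needs little from its sample beyond a signed ranking of the features, and this ranking can be found with one label. Our proofs use the isotropy of the noise, and correlated features remain open.

\appendix
\section*{Overview}

Appendices~\ref{app:main} and~\ref{app:formula} prove Theorems~\ref{thm:main} and~\ref{thm:formula}. Appendix~\ref{app:cor} proves the corollaries, and Appendix~\ref{app:nec} proves Theorem~\ref{thm:nec}. We write $\theta=\theta^*$. Except in Appendix~\ref{app:cor}, we divide the data, $\theta$ and $B$ by $\sigma$, so that $\sigma=1$ and $s=\|\theta\|^2$. The symbol $\lesssim$ hides universal constants that do not depend on the constant $C$ of Theorem~\ref{thm:main}. Euclidean projection onto a closed convex set $S$ is denoted by $\Pi_S$.

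\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

The best attack on $f_w$ lowers $y\ip{w,x}$ by $h(w)$. Hence
\begin{equation}\label{eq:linear}
\loss_\theta(f_w)=\Phi\big(-(\ip{w,\theta}-h(w))\big)\qquad\text{if }\|w\|\in\{0,1\}.
\end{equation}
We use the following standard facts.
\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $r$ with probability at most $e^{-r^2/2}$~\cite{blm}. An $n\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt d$~\cite{ds}.
\item If $Y$ has independent coordinates and $Y^{(j)}$ is obtained by resampling the $j$th, then $\Var F(Y)\le\sum_j\EE(F(Y)-F(Y^{(j)}))_+^2$. This is the Efron--Stein inequality~\cite{blm}.
\item We have $\max\{\ip{a,z}:a\in\cK_0,\|a\|\le1\}=\|\Pi_{\cK_0}z\|$. For $g\sim\cN(0,I_d)$, the statistical dimension of $\cK_0$ is~\cite{almt}
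\begin{equation}\label{eq:statdim}
\EE\|\Pi_{\cK_0}g\|^2=\tfrac12H_d,\qquad H_d=\textstyle\sum_{i\le d}1/i\lesssim\log d .
\end{equation}
\end{itemize}
We also use the innovation theorem, Girsanov's theorem and L\'evy's characterization of Brownian motion, always with bounded drifts~\cite{ls}.

\begin{lemma}\label{lem:cone}
Let $\Psi:\RR^d\to\RR$ be convex, continuously differentiable and $\cG$-invariant. Then $\nabla\Psi$ maps each cone $P\cK_0$, $P\in\cG$, into itself.
\end{lemma}
\begin{proof}
The cone is an intersection of half-spaces $\{\ip{\alpha,\cdot}\ge0\}$, where $\alpha$ is a unit vector and the reflection $z\mapsto z-2\ip{\alpha,z}\alpha$ belongs to $\cG$. By invariance and convexity,
\[
0=\Psi(z-2\ip{\alpha,z}\alpha)-\Psi(z)\ge-2\ip{\alpha,z}\ip{\alpha,\nabla\Psi(z)} .
\]
So $\ip{\alpha,\nabla\Psi(z)}\ge0$ in the interior of the cone, and by continuity on all of it.
\end{proof}

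The next lemma says that a second sample rarely has many more large entries than the first.

\begin{lemma}\label{lem:ghost}
Let $Y,Y'$ be independent with law $\cN(\mu,I_d)$, for any $\mu$. Put
\[
o_j=\#\{l:|Y_l|>|Y'_j|\},\qquad Q=\max_{q\ge1}\tfrac1q\,\#\{j:o_j\le q\}.
\]
Conditionally on the unordered pairs $\{Y_j,Y_j'\}$, $j\le d$, the expectation of $Q$ is at most a universal constant. Moreover, if $a\in\cK_0$, $a_{d+1}=0$, and the indices $i_j\in\{1,\dots,d+1\}$ satisfy $i_j\ge o_j$, then $\sum_ja_{i_j}^2\le Q\|a\|^2$.
\end{lemma}
\begin{proof}
Given the pairs, independent fair coins decide which member of each belongs to $Y$. Suppose that $Q\ge x$ for an integer $x\ge4$. Then for some $q$, at least $\ell=xq$ entries of $|Y'|$ are each exceeded by at most $q$ entries of $|Y|$. So at most $q\le\ell/4$ of the $\ell$ largest among all $2d$ absolute values come from $Y$. The number that come from $Y$ has conditional mean $\ell/2$, and is a constant plus a sum of at most $\ell$ independent fair bits. By Hoeffding's inequality, the conditional probability that $Q\ge x$ is at most $\sum_{q\ge1}e^{-xq/8}\le3e^{-x/8}$. This proves the first claim. For the second,
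\[
\sum_ja_{i_j}^2=\sum_{q=1}^d(a_q^2-a_{q+1}^2)\,\#\{j:i_j\le q\}\le Q\sum_{q=1}^dq\,(a_q^2-a_{q+1}^2)=Q\|a\|^2.\qedhere
\]
\end{proof}

\subsection{Main proof}

The central quantity is the best robust margin that is compatible with a given ranking:
\[
R_\theta(z)=\max_{w\in\cW(z)}\{\ip{w,\theta}-h(w)\}
=\max_{a\in\cK_0,\ \|a\|\le1}\{\ip{a,P_z\theta}-h(a)\}\ \ge0 .
\]
It is unchanged when $z$ is multiplied by a positive scalar. For $g\sim\cN(0,I_d)$, put
\[
r_t=\EE\,R_\theta(\sqrt t\,\theta+g).
\]
This corresponds to ranking by the mean of $t$ labeled examples. We first show that this margin is monotone in $t$ and concentrated (Lemmas~\ref{lem:mono} and~\ref{lem:var}). We then show that the oracle cannot do much better than $\Phi(-r_{N+1})$ (Lemmas~\ref{lem:drift} and~\ref{lem:oracle}). Finally, we show that the algorithm nearly attains such a margin (Lemmas~\ref{lem:pca}--\ref{lem:upper}).

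\begin{lemma}\label{lem:mono}
For all $z$ and all $\lambda>0$, $R_\theta(z+\lambda\theta)\ge R_\theta(z)$. In particular, $r_t$ is nondecreasing.
\end{lemma}
\begin{proof}
Let $z'=z+\lambda\theta$ and $a\in\cK_0$. By the rearrangement inequality, $P_z$ maximizes $\ip{a,Pz}$ over $P\in\cG$, and likewise for $z'$. Thus $\ip{a,(P_{z'}-P_z)z'}\ge0\ge\ip{a,(P_{z'}-P_z)z}$. Subtracting gives $\ip{a,P_{z'}\theta}\ge\ip{a,P_z\theta}$.
\end{proof}

\begin{lemma}\label{lem:var}
For every $\theta$, every symmetric adversary and every $t>0$, $\ \Var R_\theta(\sqrt t\,\theta+g)\lesssim(\log d)/t$.
\end{lemma}
\begin{proof}
Let $Y=\sqrt t\,\theta+g$, and let $Y'=\sqrt t\,\theta+g'$ be an independent copy. Let $Y^{(j)}$ be $Y$ with $Y_j$ replaced by $Y'_j$. Put $L=\max(\|g\|_\infty,\|g'\|_\infty)$, and let $a\in\cK_0$ attain $R_\theta(Y)$. Then
\begin{equation}\label{eq:diff}
\sqrt t\,\big(R_\theta(Y)-R_\theta(Y^{(j)})\big)\le\ip{a,(P_Y-P_{Y^{(j)}})\sqrt t\,\theta}.
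\end{equation}
Let $i_j$ and $i'_j$ be the ranks of coordinate $j$ in $|Y|$ and in $|Y^{(j)}|$. Call $l\ne j$ \emph{displaced} if $|Y_l|$ lies between $|Y_j|$ and $|Y'_j|$. The displaced coordinates each move by one rank, all in the same direction, and the other coordinates $l\ne j$ keep their ranks.

Put $\nu_l=\sgn(Y_l)\sqrt t\,\theta_l$ and $\nu'_j=\sgn(Y'_j)\sqrt t\,\theta_j$. The right side of \eqref{eq:diff} is a linear combination of $\nu_j$, $\nu_j'$ and the displaced $\nu_l$. The coefficients of $\nu_j$ and $\nu'_j$ are $a_{i_j}$ and $-a_{i'_j}$. Those of the displaced $\nu_l$ have a common sign and sum to $a_{i'_j}-a_{i_j}$. So all the coefficients sum to zero, and their absolute values sum to $2\max(a_{i_j},a_{i_j'})$.

Both $|Y_j|$ and $|Y'_j|$ are within $L$ of $\sqrt t\,|\theta_j|$, and hence so is every displaced $|Y_l|$. Also, $\nu_l$ is within $L$ of $|Y_l|$, and $\nu_j'$ is within $L$ of $|Y'_j|$. All the numbers being combined are therefore within $2L$ of $\sqrt t\,|\theta_j|$. It follows that \eqref{eq:diff} is at most $4L\max(a_{i_j},a_{i'_j})$.

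The ranks $i_j$ form a permutation, and $i'_j\ge o_j$. By Lemma~\ref{lem:ghost},
\[
\sum_j\big(R_\theta(Y)-R_\theta(Y^{(j)})\big)_+^2\le\frac{16L^2(1+Q)}t .
\]
Since $L$ is a function of the unordered pairs, the same lemma gives $\EE[L^2(1+Q)]\lesssim\EE L^2\lesssim\log d$. The Efron--Stein inequality completes the proof.
\end{proof}

To handle nonlinear classifiers, we treat the test point as one more observation and reveal it in continuous time, as in stochastic localization~\cite{eldan,elalaoui}. At each instant the adversary applies the translation of~\cite{bhagoji} to the current posterior mean. The final comparison with a Gaussian shift is akin to adaptive composition in Gaussian differential privacy~\cite{smith}.

\begin{lemma}\label{lem:drift}
Let $\Theta$ have any finitely supported law on $\RR^d$, and let $Y_t=t\Theta+W_t$ for an independent standard Brownian motion $W$. Put $\bar\Theta_t=\EE[\Theta\mid Y_t]$ and $D_t=\dist(\bar\Theta_t,B)$. If $f$ is learned from $N$ labeled examples of the $(\Theta,1)$-Gaussian model, then for every constant $r\ge0$,
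\[
\EE\,\loss_\Theta(f)\ \ge\ \Phi(-r)-\frac12\Big(\int_N^{N+1}\EE(D_t-r)_+^2\,dt\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Realize the training examples as $x_i=y_i(Y_i-Y_{i-1})$, with independent uniform labels. Let $\beta$ be an independent one-dimensional Brownian motion. Let $\cF_t$ be generated by the training labels, the learner's random bits, and the paths of $Y$ and $\beta$ up to time $t$. Then $f$ is $\cF_N$-measurable, and $\bar\Theta_t=\EE[\Theta\mid\cF_t]$ by sufficiency. Put $\widetilde W_t=Y_t-\int_0^t\bar\Theta_u\,du$. By the innovation theorem, $(\widetilde W,\beta)$ is an $(\cF_t)$-Brownian motion. All integrals below are over $[N,N+1]$.

\emph{The attack.} Let $X=Y_{N+1}-Y_N$. Given $\Theta$ and $\cF_N$, the points $X$ and $-X$ have the laws of test points with labels $1$ and $-1$. The vector $b=\int\Pi_B\bar\Theta_t\,dt$ lies in $B$ by convexity, and so does $-b$. Put $\xi_t=\bar\Theta_t-\Pi_B\bar\Theta_t$, a bounded process with $\|\xi_t\|=D_t$. Then
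\[
\widetilde X:=X-b=\widetilde W_{N+1}-\widetilde W_N+\int\xi_t\,dt .
\]
Define $F(x)=\frac12\mathbf 1\{f(x)=1\}+\frac12\mathbf 1\{f(-x)=-1\}$. A robustly correct prediction must survive every perturbation in $B$, so $1-\EE\loss_\Theta(f)\le\EE F(\widetilde X)$. Note that $0\le F\le1$ and $F(x)+F(-x)=1$.

\emph{Removing the excess drift.} Write $\xi_t=\xi'_t+\xi''_t$, where $\xi'_t$ is the projection of $\xi_t$ onto the ball of radius $r$. Then $\|\xi_t''\|=(D_t-r)_+$. Define $\PP'$ on $\cF_{N+1}$ by
\[
\frac{d\PP'}{d\PP}=\exp\Big(-\int\ip{\xi''_t,d\widetilde W_t}-\frac12\int\|\xi_t''\|^2dt\Big).
\]
Put $dW'_t=d\widetilde W_t+\xi''_t\,dt$. Under $\PP'$, the pair $(W',\beta)$ is a Brownian motion. Also $\mathrm{KL}(\PP\,\|\,\PP')=\frac12\int\EE\|\xi''_t\|^2dt$, so Pinsker's inequality gives
\[
\EE F(\widetilde X)\le\EE'F(\widetilde X)+\frac12\Big(\int\EE(D_t-r)_+^2\,dt\Big)^{1/2}.
\]

\emph{Removing the remaining drift.} It is enough to show that $\EE'F(\widetilde X)\le\Phi(r)$. We may assume $r>0$, since the case $r=0$ of the lemma follows by continuity. Let
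\[
G=\frac1r\Big(\int\ip{\xi'_t,dW'_t}+\int\sqrt{r^2-\|\xi'_t\|^2}\,d\beta_t\Big).
\]
By L\'evy's characterization, $G\sim\cN(0,1)$ under $\PP'$. Define $d\PP''/d\PP'=e^{-rG-r^2/2}$. By Girsanov's theorem, under $\PP''$ the vector $\widetilde X$ is the increment of an $(\cF_t)$-Brownian motion. It is therefore symmetric and independent of $f$, which gives $\EE''F(\widetilde X)=\frac12$. Also $G\sim\cN(-r,1)$ under $\PP''$, so $\PP''(G>-r)=\frac12$. The Neyman--Pearson lemma now yields $\EE'F(\widetilde X)\le\PP'(G>-r)=\Phi(r)$.
\end{proof}

\begin{lemma}\label{lem:oracle}
For every $N\ge1$, $\ \Phi(-r_{N+1})-\Opt_N(\theta)\lesssim\sqrt{(\log d)/N}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:drift} with $\Theta=P\theta$, where $P$ is uniform on $\cG$. All values of $\Theta$ have the same norm, so
\[
\bar\Theta_t=\nabla\Psi(Y_t),\qquad\Psi(z)=\log\sum_{P\in\cG}e^{\ip{z,P\theta}} .
\]
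Moreover, $\xi_t=\bar\Theta_t-\Pi_B\bar\Theta_t$ is the gradient of $\frac12\dist(\cdot,B)^2$ at $\bar\Theta_t$. Both functions satisfy the hypotheses of Lemma~\ref{lem:cone}. Applying that lemma twice shows that $w_t=\xi_t/\|\xi_t\|$ lies in $\cW(Y_t)$, where we set $w_t=0$ if $\xi_t=0$. The optimality condition for the projection gives $h(w_t)=\ip{w_t,\Pi_B\bar\Theta_t}$. Hence
\[
D_t=\ip{w_t,\bar\Theta_t}-h(w_t)=\EE[\ip{w_t,\Theta}-h(w_t)\mid Y_t]\le\EE[R_\Theta(Y_t)\mid Y_t].
\]
By invariance under $\cG$ and under scaling, $R_\Theta(Y_t)$ has the law of $R_\theta(\sqrt t\,\theta+g)$. For $t\in[N,N+1]$, Jensen's inequality and Lemmas~\ref{lem:mono} and~\ref{lem:var} give
\[
\EE(D_t-r_{N+1})_+^2\le\EE\big(R_\Theta(Y_t)-r_t\big)^2\lesssim\frac{\log d}N .
\]
Now take $r=r_{N+1}$ in Lemma~\ref{lem:drift}.
\end{proof}

We turn to the algorithm. The limiting angle between a principal component and the signal is classical~\cite{paul}. We need a finite-sample coupling of the whole eigenvector with a labeled sample mean.

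\begin{lemma}\label{lem:pca}
Let $v$ be the unit top eigenvector of $\sum_{i=1}^nx_ix_i^\top$, signed so that $\ip{v,\theta}\ge0$. Suppose that $\eta:=1/s+d/(ns^2)\le1/1600$. There is a vector $g\sim\cN(0,I_d)$ on the same probability space such that, with probability at least $1-6e^{-n/2}$, both of the following hold:
\begin{enumerate}
\item[(i)] $v$ is a positive multiple of $\lambda\theta+g$ for some $\lambda\ge\sqrt{n(1-128\eta)}$;
\item[(ii)] $\ip{v,\theta}^2\ge1/(3\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Work in an orthonormal basis whose first vector is $\theta/\sqrt s$. The matrix with rows $y_ix_i^\top$ is $[\,c\ \ H\,]$, where $c\sim\cN(\sqrt s\,\mathbf 1,I_n)$ and $H$ is an independent $n\times(d-1)$ standard Gaussian matrix. Put
\[
Z=\frac{\ip{c,\mathbf 1}}{\sqrt n}-\sqrt{ns},\qquad q=\frac{H^\top c}{\|c\|},\qquad A=H^\top H-qq^\top .
\]
Then $c,q,A$ are independent, $Z\sim\cN(0,1)$, $q\sim\cN(0,I_{d-1})$, and $A$ is Wishart with $n-1$ degrees of freedom. Also $\|c\|\ge\sqrt{ns}+Z$, and
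\begin{equation}\label{eq:rankone}
\sum_ix_ix_i^\top=zz^\top+\begin{pmatrix}0&0\\0&A\end{pmatrix},\qquad z=(\|c\|,q).
\end{equation}

Write $v=(v_1,v_\perp)$ and $\omega=v_\perp/\|v_\perp\|$, which is almost surely well defined. Replacing $H$ by $HO$, for a fixed orthogonal matrix $O$, preserves the law of the data, fixes $Z$ and $\|q\|$, and sends $\omega$ to $O^\top\omega$. So $\omega$ is uniform on the sphere given $(Z,\|q\|)$. Consequently $g=(Z,\|q\|\omega)$ is standard Gaussian.

Since $q^\top Aq/\|q\|^2\sim\chi^2_{n-1}$, Gaussian concentration shows that, with probability at least $1-6e^{-n/2}$,
\[
|Z|\le\sqrt n,\qquad \sqrt d-3\sqrt n\le\|q\|\le\sqrt d+\sqrt n,\qquad \|A\|\le(\sqrt d+2\sqrt n)^2,\qquad q^\top Aq\le4n\|q\|^2 .
\]
Assume these bounds. The hypothesis gives $s\ge1600$ and $\sqrt{nd}\le ns/40$. Thus $\|c\|^2\ge n(\sqrt s-1)^2\ge\frac34ns+4n$. The top eigenvalue $\Lambda$ of \eqref{eq:rankone} is at least $\|z\|^2$, so
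\[
\Lambda-\|A\|\ge\|c\|^2+(d-6\sqrt{nd})-(d+4\sqrt{nd}+4n)\ge ns/2 .
\]
Solving the eigenvector equation in \eqref{eq:rankone} shows that $v$ is a positive multiple of $(\|c\|,\tilde q)$, where $\tilde q=(I-A/\Lambda)^{-1}q$. We use $(1-x)^{-2}\le1+2x(1-x)^{-2}$ on $[0,1)$, together with $\|A\|\le2d+8n$, to get
\[
\frac{\|\tilde q\|^2}{\|q\|^2}\le1+\frac{8n\Lambda}{(\Lambda-\|A\|)^2}
\le1+8n\Big(\frac2{ns}+\frac{4(2d+8n)}{n^2s^2}\Big)\le1+64\eta .
\]
So $v$ is a positive multiple of $(\alpha,\|q\|\omega)$, where
\[
\alpha=\frac{\|c\|\,\|q\|}{\|\tilde q\|}\ge(1-32\eta)(\sqrt{ns}+Z)\ge(1-64\eta)\sqrt{ns}+Z .
\]
This is (i), with $\lambda=(\alpha-Z)/\sqrt s$. For (ii),
\[
\frac1{\ip{v,\theta}^2}=\frac1s\Big(1+\frac{\|\tilde q\|^2}{\|c\|^2}\Big)\le\frac1s\Big(1+\frac{3(d+n)}{ns}\Big)\le3\eta.\qedhere
\]
\end{proof}

The next lemma covers both training steps, since Step 2 is the case $B=\{0\}$.

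\begin{lemma}\label{lem:train}
Fix $v$, and fix a unit vector $p$ with $\kappa=\ip{p,\theta}>0$. Let $u=\frac1k\sum_{i=1}^kf_p(x_i)x_i$ for fresh examples, and let $\hat w$ maximize $\ip{w,u}-h(w)$ over $\cW(v)$. Put $K=\max_{w\in\cW(v)}\ip{w,\theta}$. There are random variables $\rho,\zeta\ge0$ with
\[
\EE\rho=2\Phi(-\kappa),\qquad\EE\zeta\le\sqrt{H_d/k}+2\varphi(\kappa),
\]
such that $\ip{\hat w,\theta}-h(\hat w)\ge R_\theta(v)-\rho K-3\zeta$ whenever $\rho\le\frac12$.
\end{lemma}
\begin{proof}
Write $y_ix_i=\theta+\gamma_ip+g_i^\perp$ with $g_i^\perp\perp p$, and let $c_i=\sgn(\kappa+\gamma_i)$. Almost surely,
\[
f_p(x_i)x_i=c_i\theta+\tilde g_i+(c_i-1)\gamma_ip,\qquad\tilde g_i=\gamma_ip+c_ig_i^\perp .
\]
The $\tilde g_i$ are independent standard Gaussian vectors, because $c_i$ depends only on $\gamma_i$. Let $\rho=\frac1k\sum_i(1-c_i)$ and $\zeta=\max_{w\in\cW(v)}|\ip{w,u-(1-\rho)\theta}|$. The formula for $\EE\rho$ is immediate. The bound on $\EE\zeta$ follows from $\EE|(c_i-1)\gamma_i|=2\varphi(\kappa)$ and from \eqref{eq:statdim} applied to $\pm k^{-1/2}\sum_iP_v\tilde g_i$.

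Let $J=\ip{\hat w,u}-h(\hat w)$. Comparing $\hat w$ with $0$ and with the vector that attains $R_\theta(v)$ gives $J\ge0$ and $J\ge R_\theta(v)-\rho K-\zeta$. Moreover,
\[
(1-\rho)\ip{\hat w,\theta}-h(\hat w)\ge J-\zeta .
\]
Since $J\ge0$ and $h\ge0$, this implies $(1-\rho)\ip{\hat w,\theta}\ge-\zeta$. If $\rho\le\frac12$, it follows that $\rho\ip{\hat w,\theta}\ge-\zeta$. Adding this to the last display gives $\ip{\hat w,\theta}-h(\hat w)\ge J-2\zeta$, as required.
\end{proof}

The number $K$ can be large. The purpose of Step 2 is to make $\rho$ correspondingly small in Step 3.

\begin{lemma}\label{lem:upper}
Assume the hypotheses of Theorem~\ref{thm:main} with $C$ large enough, and let $T=N+k+1$. Then $\EE\big(\loss_\theta(f_{\hat w})-\Phi(-r_T)\big)_+\le\delta/2$.
\end{lemma}
\begin{proof}
Let $n=m-2k$, and let $\eta$ and $g$ be as in Lemma~\ref{lem:pca}. The hypotheses give $\eta\le2/(C\log(1/\delta))\le1/1600$. Put $\kappa_0=(3\eta)^{-1/2}$, so that $\kappa_0\ge6$ and $\kappa_0^2\ge\frac C6\log(1/\delta)$. Since $n\ge N+4k+256(N/s+d/s^2)$ and $s\ge1600$,
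\[
n(1-128\eta)=n\Big(1-\frac{128}s\Big)-\frac{128d}{s^2}\ge N+2k\ge T .
\]

\emph{Step 1.} Let $E_1$ be the event that the conclusions of Lemma~\ref{lem:pca} hold and that the labeled example selects the sign with $\ip{v,\theta}>0$. For a fixed unit vector $v$, we have $y_0\ip{v,x_0}\sim\cN(\ip{v,\theta},1)$. So $\PP(E_1^c)\le6e^{-n/2}+\Phi(-\kappa_0)$. On $E_1$, Lemma~\ref{lem:mono} and the inclusion $v\in\cW(v)$ give
\[
R_\theta(v)\ge R_\theta(\sqrt T\theta+g),\qquad K\ge\ip{v,\theta}\ge\kappa_0 .
\]

\emph{Step 2.} Condition on the first batch and the labeled example, and assume $E_1$. Apply Lemma~\ref{lem:train} with $p=v$ and $B=\{0\}$, in which case its maximal margin is $K$. Let $E_2$ be the event that $\rho\le\frac12$ and $\zeta\le\frac13$. By Markov's inequality, the conditional probability of $E_2^c$ is $\lesssim\varphi(\kappa_0)+\sqrt{H_d/k}$. On $E_2$ we have $\ip{v',\theta}\ge K/2-1\ge K/3$. In particular, $v'$ is a unit vector.

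\emph{Step 3.} Condition also on the second batch, and assume $E_1\cap E_2$. Apply Lemma~\ref{lem:train} with $p=v'$ and the true $B$, and call the resulting variables $\rho',\zeta'$. By \eqref{eq:linear}, and since $\Phi$ is $1$-Lipschitz,
\[
\big(\loss_\theta(f_{\hat w})-\Phi(-r_T)\big)_+\le\mathbf 1\{\rho'>\tfrac12\}+\rho'K+3\zeta'+\big|R_\theta(\sqrt T\theta+g)-r_T\big| .
\]
Because $K\Phi(-K/3)\le3\varphi(K/3)$, the first three terms have conditional expectation $\lesssim\varphi(\kappa_0/3)+\sqrt{H_d/k}$. By Lemma~\ref{lem:var}, the last term has unconditional expectation $\lesssim\sqrt{(\log d)/k}$. Outside $E_1\cap E_2$ we bound the left side by $1$. Altogether,
\[
\EE\big(\loss_\theta(f_{\hat w})-\Phi(-r_T)\big)_+\lesssim e^{-n/2}+e^{-\kappa_0^2/18}+\sqrt{\frac{\log d}k}\lesssim\delta^{C/108}+\frac\delta{\sqrt C},
\]
where we used $n\ge k$. As $\delta\le\frac12$, the claim follows for large $C$.
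\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A learner may discard examples, so $\Opt_N(\theta)\ge\Opt_{N+k}(\theta)$. For large $C$, Lemma~\ref{lem:oracle} gives $\Opt_{N+k}(\theta)\ge\Phi(-r_T)-\delta/2$. Combine this with Lemma~\ref{lem:upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

Here $h(w)=\epsilon\|w\|_1$. Fix $t>0$, let $V=\sqrt t\,\vartheta+Z$, and let $\mu(y)=\EE[\vartheta\mid V=y]$. The function $\mu$ is odd. It is nondecreasing because $\mu'(y)=\sqrt t\,\Var(\vartheta\mid V=y)$. Let $Y=\sqrt t\,\theta+g$. For any integrable $F$ with $F(-a,-y)=F(a,y)$,
\begin{equation}\label{eq:compound}
\sum_j\EE F(\theta_j,Y_j)=d\,\EE F(\vartheta,V).
\end{equation}

\begin{lemma}\label{lem:formula}
We have $\Gamma_t-r_t\lesssim\sqrt{(\log d)/t}$ and $r_t-\Gamma_t\lesssim(\log d)/\sqrt t$.
\end{lemma}
\begin{proof}
Let $w_j=\sgn(Y_j)(|\mu(Y_j)|-\epsilon)_+$, so that $P_Yw\in\cK_0$. By \eqref{eq:compound}, both $\EE\|w\|^2$ and $\EE[\ip{w,\theta}-\epsilon\|w\|_1]$ equal $\Gamma_t^2$. Hence
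\[
\Gamma_t^2\le\EE\big[\|w\|R_\theta(Y)\big]\le\Gamma_t\,\big(\EE R_\theta(Y)^2\big)^{1/2}.
\]
The first claim now follows from Lemma~\ref{lem:var}.

For the second claim, let $a\in\cK_0$ attain $R_\theta(Y)$ and set $a_{d+1}=0$. Define $\phi(x)=a_{1+\#\{l:|Y_l|>x\}}$. This function is nonnegative and nondecreasing, and the optimal weights are $\sgn(Y_j)\phi(|Y_j|)$. With $e_j=\sgn(Y_j)(\theta_j-\mu(Y_j))$,
\[
R_\theta(Y)=\sum_j\phi(|Y_j|)\big(|\mu(Y_j)|-\epsilon+e_j\big)\le\|w\|+\sum_j\phi(|Y_j|)e_j .
\]
Since $\EE\|w\|\le\Gamma_t$, it remains to bound the expectation of the last sum.

Let $(Y',e')$ be an independent copy of $(Y,e)$. Given $Y$, the sum $\sum_j\phi(|Y'_j|)e'_j$ has mean zero, by \eqref{eq:compound} and the definition of $\mu$. By Lemma~\ref{lem:ghost}, $\sum_j\phi(|Y_j'|)^2\le Q$. Therefore
\[
\EE\sum_j\phi(|Y_j|)e_j\le\EE\big[\sqrt{1+Q}\,S\big]\lesssim(\EE S^2)^{1/2},\qquad
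S=\sup_\psi\sum_j\big(\psi(|Y_j|)e_j-\psi(|Y'_j|)e'_j\big).
\]
The supremum is over nonnegative nondecreasing $\psi$ with $\sum_j(\psi(|Y_j|)^2+\psi(|Y'_j|)^2)\le1$. This class is unchanged when $Y_j$ and $Y_j'$ are swapped. So the law of $S$ is unchanged if its summands are multiplied by independent uniform signs $\varepsilon_j$. We then split the supremum into its $Y$ and $Y'$ parts, which gives
\[
\EE S^2\le4\,\EE\big\|\Pi_{\cK_0}(\varepsilon_i\tilde e_i)_{i\le d}\big\|^2,
\]
where $\tilde e$ lists the $e_j$ in decreasing order of $|Y_j|$. The function $\|\Pi_{\cK_0}\cdot\|^2$ is convex. Its average over the signs is thus largest, on the cube of radius $\|e\|_\infty$, when $\tilde e$ is a vertex. A vector of uniform signs has the law of $\sqrt{\pi/2}\,\EE[g\mid\sgn g]$. Jensen's inequality and \eqref{eq:statdim} now give $\EE S^2\le\pi H_d\,\EE\|e\|_\infty^2$.

We bound $e$ by an argument from~\cite{jiangzhang}. Let $p_V$ be the density of $V$. Bayes' rule gives $\EE[e^{Z^2/2}\mid V=y]=1/(\sqrt{2\pi}\,p_V(y))$, and $p_V(Y_j)\ge\varphi(g_j)/(2d)$. By Jensen's inequality, the function $\bar z(y)=\EE[Z\mid V=y]$ satisfies $\bar z(Y_j)^2\le g_j^2+2\log(2d)$. Finally, $\sqrt t\,|e_j|=|\bar z(Y_j)-g_j|$. Hence $\EE\|e\|_\infty^2\lesssim(\log d)/t$, and $\EE S^2\lesssim(\log d)^2/t$.
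\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The lower bound follows from Lemma~\ref{lem:oracle} and the second claim of Lemma~\ref{lem:formula}. For the upper bound, note that the observation $V$ at a smaller $t$ can be simulated from that at a larger $t$. So $\Gamma_t$ is nondecreasing, by Jensen's inequality. With $T=N+k+1$ and $C$ large, the first claim of Lemma~\ref{lem:formula} gives $\Gamma_{N+1}\le\Gamma_T\le r_T+\delta/2$. Now apply Lemma~\ref{lem:upper}.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

We return to the original scale, where $\EE\vartheta^2=1$ and $s=d/\sigma^2$. Put $u=\sqrt t/\sigma$, $V=u\vartheta+Z$ and $\mu(y)=\EE[\vartheta\mid V=y]$. Then $\Gamma_t^2=s\,\EE(|\mu(V)|-\epsilon)_+^2$.

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\tau>0$, $\phi(y)=\sgn(y)(|y|-\tau)_+$ and $p=2\Phi(-\tau)$. Conditioning on $V$ and using the Cauchy--Schwarz inequality gives
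\begin{equation}\label{eq:test}
\Gamma_t\ \ge\ \sqrt s\ \frac{\EE[\vartheta\phi(V)-\epsilon|\phi(V)|]}{(\EE\phi(V)^2)^{1/2}} .
\end{equation}
Let $b(x)=\EE\phi(x+Z)$ for $x\ge0$. Then $b(0)=0$, and $b'(x)=\PP(|x+Z|>\tau)$ increases from $p$. So $\beta(x)=b(ux)/(ux)$ is nondecreasing and at least $p$. The bound $\Phi(-\tau-x)\le e^{-\tau x}\Phi(-\tau)$ gives $\EE|\phi(Z)|\le p/\tau$ and $\EE\phi(Z)^2\le2p/\tau^2$. The expected negative part of $\phi(x+Z)$ decreases in $x$, and $\frac{d}{dx}\EE\phi(x+Z)^2=2b(x)$. As $b$ is convex, it follows that
\[
\EE|\phi(x+Z)|\le b(x)+p/\tau,\qquad\EE\phi(x+Z)^2\le xb(x)+2p/\tau^2 .
\]
Put $J=\EE[\vartheta^2\beta(|\vartheta|)]\ge p$. We have $\EE[|\vartheta|\beta(|\vartheta|)]\le J$, because $x(x-1)(\beta(x)-\beta(1))\ge0$ and $\EE|\vartheta|\le\EE\vartheta^2=1$. Suppose that $u\tau\ge4\epsilon$. Then the numerator in \eqref{eq:test} is at least $(1-\epsilon)uJ-\epsilon p/\tau\ge uJ/4$, while $\EE\phi(V)^2\le J(u^2+2/\tau^2)$. Hence
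\[
\Gamma_t^2\ge\frac{sp}{16}\cdot\frac{u^2\tau^2}{u^2\tau^2+2}\ge\frac{\epsilon^2sp}6 .
\]
Take $\tau^2=\log(\epsilon^2s)$ and $t=N=\lceil16\epsilon^2\sigma^2/\tau^2\rceil$. The last bound tends to infinity with $\epsilon^2s$, so $\Phi(-\Gamma_{N+1})\le0.005$ when $\epsilon^2s$ is large enough. Apply Theorem~\ref{thm:formula} with $\delta=5\cdot10^{-5}$, followed by Markov's inequality. The hypotheses hold because $s\ge\epsilon^2s$ and $d/s^2=\epsilon^2\sigma^2/(\epsilon^2s)\le N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:each}]
The function $\psi_d(b)=\EE[\vartheta e^{b\vartheta}]/\EE e^{b\vartheta}$ increases strictly on $[0,\infty)$, from $0$ to $\|\theta\|_\infty\ge1$. The number $a$ is the solution of $\psi_d(a)=\epsilon$.

It suffices to argue along subsequences on which the law of $\vartheta$ converges weakly. The limit is symmetric, is supported in $[-M,M]$ and has variance $1$. So its function $\psi$ has the same properties, and $a\to a_\infty=\psi^{-1}(\epsilon)\in(0,\infty)$. Let $t\sim\lambda N^*$ for a fixed $\lambda>0$. Then $u^2\sim\lambda a_\infty^2/(2\log s)\to0$, and for each fixed $b>0$,
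\[
\mu(b/u)=\frac{\EE[\vartheta e^{b\vartheta-u^2\vartheta^2/2}]}{\EE e^{b\vartheta-u^2\vartheta^2/2}}\to\psi(b),
\qquad
s\,\PP(|V|>b/u)=s^{\,1-b^2/(\lambda a_\infty^2)+o(1)} .
\]
If $\lambda>1$, choose $a_\infty<b<\sqrt\lambda\,a_\infty$. Since $\mu$ is odd and nondecreasing,
\[
\Gamma_t^2\ge(\mu(b/u)-\epsilon)_+^2\;s\,\PP(|V|>b/u)\to\infty .
\]
If $\lambda<1$, choose $\sqrt\lambda\,a_\infty<b<a_\infty$. Eventually $\mu(b/u)\le\epsilon$, and so $\Gamma_t^2\le M^2s\,\PP(|V|>b/u)\to0$.

Now apply Theorem~\ref{thm:formula}, noting that $N^*$ has order $d^{2\alpha}/\log d$. For the lower bound take $\lambda=1-\gamma$, and note that a constant classifier gives $\Opt_N\le\frac12$. For the upper bound take $\lambda=1+\gamma/2$ and $\delta=1/\log d$. The overhead in \eqref{eq:m} is then $O(\log^3d+\sigma^2s^{-1}\log\log d)=o(N^*)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

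\paragraph{Part (a).}
Let $p=\lfloor\log_4d\rfloor-1$. Divide the leading coordinates into consecutive blocks of sizes $4,4^2,\dots,4^p$. Let $e_i$ be $2^{-i}$ times the indicator vector of block $i$, so that the $e_i$ are orthonormal. Put $\Delta=100\delta$ and $\tau=\Delta/\sqrt p$. For a large number $A$ and for $\omega\in\{1,2\}^p$, define
\[
\lambda=A\sum_i(p+1-i)2^ie_i,\qquad\xi^\omega=\tau\sum_i\omega_ie_i,\qquad\theta^\omega=\lambda+\xi^\omega,\qquad B=\operatorname{conv}(\cG\lambda).
\]
Let $\omega$ be uniform. For large $A$, every $\theta^\omega$ has $s\ge s_0$.

We first bound the oracle's error. Both $\lambda$ and $\xi^\omega$ lie in $\cK_0$, so $h(\xi^\omega)=\ip{\xi^\omega,\lambda}$. By \eqref{eq:linear}, the classifier $f_{\xi^\omega}$ has robust error $\Phi(-\|\xi^\omega\|)$ at $\theta^\omega$. As $A\to\infty$, one labeled example reveals the blocks and their signs with probability tending to one. So $\Opt_1(\theta^\omega)\le\Phi(-\|\xi^\omega\|)+\Delta^3$ for large $A$. We have $\|\xi^\omega\|\le2\Delta$, and $\EE\|\xi^\omega\|/\Delta\to\sqrt{5/2}>1.55$ as $p\to\infty$. Hence, for large $d$,
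\[
\EE\Opt_1(\theta^\omega)\le\tfrac12-1.55\,\varphi(0)\Delta+O(\Delta^3).
\]

Now consider a learner with $n$ labeled examples, where $(n+1)\tau^2\le1/1600$. For small $c$, this covers all $n\le c\delta^{-2}\log d$. Apply Lemma~\ref{lem:drift} with $\Theta=\theta^\omega$ and $r=\|\EE\xi^\omega\|=1.5\Delta$. Since $\lambda\in B$, we have $D_t\le r+\|\bar\Theta_t-\EE\Theta\|$. The vector $\bar\Theta_t-\EE\Theta$ lies in the span of the $e_i$. Each of its coefficients has, up to sign, the law of $\frac\tau2\tanh(\gamma+\sqrt\gamma Z)$, where $\gamma=t\tau^2/4\le1$. Therefore
\[
\EE(D_t-r)_+^2\le p\,\frac{\tau^2}4\,(\gamma+\gamma^2)\le\frac{\Delta^2\,t\tau^2}8 .
\]
The learner's average error is thus at least $\Phi(-1.5\Delta)-0.005\Delta\ge\frac12-1.5\,\varphi(0)\Delta-0.005\Delta$. This exceeds $\EE\Opt_1(\theta^\omega)$ by at least $0.014\Delta-O(\Delta^3)$, which is greater than $\delta$ for small $c$.\hfill$\square$

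\paragraph{Part (b).}
This is the threshold of~\cite{bbp}, and we use the usual second moment argument~\cite{banks}. The labeled sample mean is proportional to $w=\sqrt N\theta+g$. Since $Ns=o(d)$, we have $\|w\|^2/d\to1$ and $\ip{w,\theta}/\|w\|\to1/\sqrt5$ in probability. So $\limsup\Opt_N\le\Phi(-1/\sqrt5)<\frac13$.

Let $m=2N$, and let $\Theta$ be uniform on the orbit $\{\pm\sqrt{s/d}\}^d$. Let $L_\pm$ be the joint density of $y_0x_0$, the unlabeled examples and the test point $x$, given test label $\pm1$, relative to the standard Gaussian measure $\PP_0$. Then
\[
L_\pm=\EE_\Theta\Big[e^{\ip{\Theta,y_0x_0}\pm\ip{\Theta,x}-s}\prod_{i=1}^me^{-s/2}\cosh\ip{\Theta,x_i}\Big].
\]
The label $y_0$ is independent of these variables and of the test label. Hence every learner has average error at least $\frac12-\frac14\EE_0|L_+-L_-|$.

Let $q=\ip{\Theta,\Theta'}$ for an independent copy $\Theta'$. This variable is symmetric, and its even moments are at most those of $\cN(0,\nu)$, where $\nu=s^2/d$. Using $|\sinh q|\le|q|\cosh q$ and $\cosh q\le e^{q^2/2}$, we obtain
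\begin{align*}
\EE_0(L_+-L_-)^2&=4\,\EE[e^q\sinh q\,\cosh^mq]=4\,\EE[\sinh^2q\,\cosh^mq]\\
&\le4\,\EE\big[q^2e^{(m+2)q^2/2}\big]\le4\nu\big(1-(m+2)\nu\big)^{-3/2}.
\end{align*}
This tends to zero, because $\nu\to0$ and $(m+2)\nu\to2/5$.\hfill$\square$

\end{document}
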